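# Optimal-Size Restricted Isometries for Interference Cancellation in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how quickly sparse interference with known support can be removed from compressive measurements of an $N$-dimensional signal. The projection filter of Davenport, Boufounos, and Baraniuk reduces this task to multiplying by $K$ columns of a matrix with the restricted isometry property (RIP). Up to logarithmic factors, the standard cost of that product is $\min\{K^2,N\}$. We construct random RIP matrices with the optimal number of rows, $O(K\log(eN/K))$, for which any $K$ columns can be applied in $K^{1.626}\operatorname{polylog}N$ operations. A second family, also of optimal size, can be applied to arbitrary vectors in $O(N\log N+K\operatorname{polylog}N)$ operations for every $K$. Both use a Johnson–Lindenstrauss transform with optimal dimension and nearly linear running time. These bounds assume a fixed RIP constant and exact real arithmetic, and the first uses fast matrix multiplication.

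## I. Introduction

### A. Motivation

Suppose that a compressive sensing (CS) system records $y=\Phi(x_S+x_I)$, where $x_S$ is a sparse signal and $x_I$ is interference whose support $J$ is identified after acquisition. Davenport, Boufounos, and Baraniuk [1] showed that if $\Phi$ has the RIP, then projecting $y$ away from the columns $\Phi_J$ removes $x_I$ and retains the RIP for $x_S$. Their filter is attractive because it avoids working in the ambient dimension $N$, and they suggested that it might admit much faster implementations.

The essential step is multiplication by $\Phi_J$ and its transpose. For an RIP matrix of order $K$ and a set of $K$ columns, direct multiplication costs at least order $K^2$. A fast transform costs about $N$, which gives up the advantage of the compressive domain. In this paper we design $\Phi$ so that the cost is subquadratic in $K$ and polylogarithmic in $N$, with the same order of measurements as a Gaussian matrix.

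### B. Applications

Our bounds hold for every $J$ and require no precomputation that depends on $J$. They therefore apply to a receiver whose interferers change from one block of measurements to the next. The same products are the main cost of least-squares estimation on a given support and of re-encoding a sparse estimate.

The construction also yields dimension reduction results. It embeds $p$ vectors into $m=O(\epsilon^{-2}\log 2p)$ dimensions, with distortion $\epsilon$, in $O(N\log N+m\operatorname{polylog}N)$ operations per vector. A variant embeds an $s$-sparse vector in $(s+m)m^{0.626}\operatorname{polylog}N$ operations. Nelson [2] asked whether $(s+m)\operatorname{polylog}N$ is possible. We obtain this for $s=N$ and make partial progress for sparse inputs.

### C. Contrast to earlier fast constructions

Subsampled Fourier matrices and their hashed variants can be applied in nearly linear time in $N$, but their RIP guarantees require extra logarithmic factors in the number of rows [3]–[5]. Constructions of optimal size achieve $O(N\log N)$ time only for $K$, or $m$, up to about $\sqrt N$ [6]–[8]. Fast matrix multiplication extends this range when many vectors are processed together [9]. Our bounds are for a single vector. For Walsh–Hadamard submatrices with $N=K^c$, a related computation is the counting of orthogonal vectors, where the known saving in the exponent vanishes as $c$ grows [10]. Our exponent does not depend on $c$.

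Several of our ingredients are known. The RIP for independent rank-one columns, with extra logarithmic factors, follows from [11]; see also [12]. We give a short proof using the flat-vector method of [13]. Rectangular matrix multiplication plays a similar role in polynomial evaluation [14]. Spreading all vectors by first increasing the dimension appears in [15] and, for subspace embeddings, in [16]. Following a spreading map by small independent random maps resembles the hash functions of [17].

### D. Contributions

We prove the following: *(i)* there are RIP matrices of optimal size whose $K$-column submatrices can be applied in $K^{1.626}\operatorname{polylog}N$ operations; *(ii)* the optimal Johnson–Lindenstrauss dimension and the optimal RIP size are attainable in nearly linear time in $N$, without a square-root restriction; and *(iii)* for these matrices, interference can be attenuated by a factor $\eta$ using $O(\log(2/\eta))$ such products, with no loss in the RIP constant. To our knowledge, (i) and (ii) are new.

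## II. Compressive Sensing Tools

The RIP constant $\delta_K(\Phi)$ is the smallest $\delta\ge0$ such that

$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$$

for all $K$-sparse $x$. We allow it to exceed one. For $K\ge2$ and a small fixed $\delta$, the condition $\delta_K\le\delta$ requires $\Omega(K\log(eN/K))$ rows [18, Ch. 10]. This is the sense in which our matrices have optimal size.

We count exact real arithmetic operations and operations on $O(\log N)$-bit words. Logarithms are natural and $N\ge2$. Let $\omega_2$ be the exponent of multiplying an $n\times n^2$ matrix by an $n^2\times n$ matrix. It is also the exponent of multiplying an $n\times n$ matrix by an $n\times n^2$ matrix. Fix any $\beta>\omega_2/2$. Since $3\le\omega_2<3.252$ [19], we may take

$$\beta=1.626.$$

Implicit constants depend at most on $\beta$.

For $D$ a power of two, $H$ denotes the orthogonal $D\times D$ Walsh–Hadamard matrix. It can be applied in $O(D\log D)$ operations. We use three published results.

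**Theorem 1** ([3]; [18, Thm. 12.31]). *Form $\widetilde\Psi$ by drawing $m$ rows of $\sqrt{D/m}\,H$ independently and uniformly. There is an absolute constant $C_0$ such that, if $0<\delta<1$ and $m\ge C_0\delta^{-2}k\log^4D$, then $\delta_k(\widetilde\Psi)\le\delta$ with probability at least $1-D^{-\log^3D}$.*

**Theorem 2** ([20, Thm. 3.1]). *Let $k$ be even, let $\Delta>0$, and suppose that $\delta_k(\Psi)\le\Delta$. If $\Sigma$ is a diagonal matrix of independent uniform signs, then for each fixed $x$,*

$$\Pr\Big(\big|\|\Psi\Sigma x\|_2^2-\|x\|_2^2\big|>4\Delta\|x\|_2^2\Big)\le4e^{-k/40}.$$

The statement in [20] assumes $4\Delta<1$. For larger $\Delta$, apply it to the matrix obtained by stacking $\sqrt t\,\Psi$ and $\sqrt{1-t}\,I$, where $t>0$ is small. This multiplies both the RIP constant and the deviation by $t$.

**Theorem 3** ([21, Ch. 5]). *Let $\theta_1,\dots,\theta_D$ be independent and uniform on the unit sphere of $\mathbb R^b$, where $b\ge3$. If $G(\theta_1,\dots,\theta_D)$ is $\ell$-Lipschitz in the Euclidean norm, then*

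$$\Pr(|G-\mathbb EG|>t)\le2\exp\big(-(b-2)t^2/(2\ell^2)\big).$$

We need a version of Theorem 1 with distinct rows. An $m\times D$ *partial Hadamard matrix* is $\Psi=\sqrt{D/m}\,H_\Omega$, where $\Omega$ is a uniformly random set of $m$ rows. It has unit columns and operator norm $\sqrt{D/m}$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for $D\ge16$ and $1\le k\le m\le D$, a partial Hadamard matrix satisfies*

$$\delta_k(\Psi)\le C_1\log^4D\,\sqrt{k/m}$$

*with probability at least $0.99$.*

*Proof:* Draw $\widetilde\Psi$ as in Theorem 1, and complete its set of distinct rows uniformly to a set $\Omega$ of size $m$. By symmetry, $\Omega$ is uniform, and given $\Omega$ each drawn row is uniform on $\Omega$. Hence $\mathbb E[\widetilde\Psi^T\widetilde\Psi\mid\Omega]=\Psi^T\Psi$. Since $\delta_k$ is a convex function of the Gram matrix, $\mathbb E\delta_k(\Psi)\le\mathbb E\delta_k(\widetilde\Psi)$.

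Put $a=C_0\log^4D$. We always have $\delta_k\le k$, so if $ak<m$, Theorem 1 gives $\mathbb E\delta_k\le\sqrt{ak/m}+1/D$.

Otherwise let $k_0=\max\{1,\lfloor m/(4a)\rfloor\}\le k$. Then $\mathbb E\delta_{k_0}\le1$, by the previous case or because $\delta_1=0$. Splitting a support into pieces of size at most $k_0$ gives $\delta_k\le\lceil k/k_0\rceil(1+\delta_{k_0})$. Thus $\mathbb E\delta_k\le4k/k_0\le32ak/m$.

In both cases $\mathbb E\delta_k=O(\log^4D\sqrt{k/m})$, and Markov's inequality finishes the proof. ∎

## III. Fast Restricted Isometries

### A. Removing the ambient dimension

A natural plan is to hash the coordinates with a sparse matrix and then apply a fast transform in a smaller space. The pigeonhole argument used for sparse RIP matrices in [22] also limits this plan.

**Proposition 1.** *Let $\Phi=GS$, where $G$ has $D$ unit columns and each of the $N$ columns of $S$ has at most $s$ nonzero entries and norm at most $\kappa$. If $\delta_K(\Phi)\le1/2$ and $N\ge KD$, then $s\ge K/(6\kappa^2)$.*

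*Proof:* Each column of $\Phi$ satisfies

$$\tfrac12\le\|\phi_j\|_2^2=\langle G^T\phi_j,S_j\rangle\le\kappa\sqrt s\,\|G^T\phi_j\|_\infty.$$

Some column $g$ of $G$ therefore satisfies $|\langle g,\phi_j\rangle|\ge1/(2\kappa\sqrt s)$ for all $j$ in a set $T$ of size $K$. It follows that $K/(4\kappa^2s)\le\|\Phi_T^Tg\|_2^2\le3/2$. ∎

For $N\ge K^3$ and bounded $\kappa$, this plan thus costs $\Omega(K^2)$ operations. We instead use dense columns that can be summed without being formed. Let $B$ be the $n^2\times N$ matrix with unit columns

$$B_j=\frac1n\operatorname{vec}(u_jv_j^T),\qquad u_j,v_j\in\{-1,1\}^n.$$

To generate the signs, identify the indices $j$ with distinct elements of $\mathbb F_{2^r}$, where $r=\lceil\log_2N\rceil$. Draw $\lceil2n/r\rceil$ independent uniform polynomials of degree less than $K$, and read $(u_j,v_j)$ from the bits of their values at $j$. Any $K$ of these pairs are independent and uniform on $\{-1,1\}^{2n}$.

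**Lemma 2.** *Let $1\le K\le N$, $0<\delta<1$, and*

$$n=\big\lceil192\,\delta^{-1}\sqrt K\,(1+\log K)\log N\big\rceil.$$

*Then $\delta_K(B)\le\delta$ with probability at least $0.99$. The matrix is specified by $O(nK)$ bits. For every set $J$ of $s$ columns, $B_J$ and $B_J^T$ can be applied in $(s+n^2)n^{2\beta-2}\operatorname{polylog}N$ operations.*

*Proof:* Fix a matrix $Y$ with $\|Y\|_F=1$ and singular values $\sigma_i$. Let $u,v$ be independent uniform sign vectors and $g$ a standard Gaussian vector. Applying $\cosh t\le e^{t^2/2}$ twice gives

$$\mathbb Ee^{u^TYv/2}\le\mathbb Ee^{g^TYv/2}\le\mathbb Ee^{\|Y^Tg\|_2^2/8}=\prod_i(1-\sigma_i^2/4)^{-1/2}\le e^{1/4}.$$

Consider disjoint sets $S,T$ with $1\le|T|\le|S|=q$ and $|S|+|T|\le K$. Given the columns in $T$, those in $S$ remain independent. The exponential Markov inequality shows that

$$|\langle B1_S,B1_T\rangle|\le\frac{24q\log N}{n}\,\|B1_T\|_2 \tag{1}$$

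except with probability $2e^{q/4}N^{-12q}$. There are at most $N^{2q}$ such pairs for each $q$. Since $\sum_{q\ge1}2(e^{1/4}N^{-10})^q<0.01$, we may assume that (1) holds for all of them.

Write $\Delta=\delta_K(B)$. Then $\|B1_T\|_2^2\le(1+\Delta)|T|$, and so

$$|\langle B1_S,B1_T\rangle|\le\theta\sqrt{|S||T|},\qquad\theta=\frac{24\sqrt{K(1+\Delta)}\log N}{n}. \tag{2}$$

By symmetry, (2) holds for all disjoint sets of total size at most $K$.

A nonnegative vector with sorted entries $a_1\ge\dots\ge a_K\ge a_{K+1}=0$ equals $\sum_i(a_i-a_{i+1})1_{S_i}$, where $S_i$ indexes its $i$ largest entries. Moreover,

$$\sum_i(a_i-a_{i+1})\sqrt i\le\sum_i\frac{a_i}{\sqrt i}\le\sqrt{1+\log K}\,\|a\|_2.$$

Apply this to positive and negative parts. If $x',x''$ have disjoint supports of total size at most $K$, then (2) gives

$$|\langle Bx',Bx''\rangle|\le2\theta(1+\log K)\|x'\|_2\|x''\|_2.$$

Now split a $K$-sparse unit vector as $x=x'+x''$, assigning each coordinate by a fair coin. Because the columns have unit norm, $\|Bx\|_2^2-1=4\,\mathbb E\langle Bx',Bx''\rangle$. Also $\|x'\|_2\|x''\|_2\le1/2$. Consequently

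$$\Delta\le4\theta(1+\log K)\le\frac\delta2\sqrt{1+\Delta}\le\frac\delta2(1+\Delta),$$

which implies $\Delta\le\delta$.

For the running time, collect the signs indexed by $J$ in $n\times s$ matrices $U,V$. Fast multipoint evaluation [23, Ch. 10] produces them in $(s+K)n\operatorname{polylog}N$ operations. We have

$$B_Jx=\frac1n\operatorname{vec}\big(U\operatorname{diag}(x)V^T\big),\qquad \big(B_J^T\operatorname{vec}Y\big)_j=\frac1n\,u_j^T(YV)_j.$$

Divide $J$ into groups of at most $n^2$ columns. For each group, either formula needs one rectangular matrix product and $O(n^3)$ further operations, hence $O(n^{2\beta})$ in total. Since $K\le n^2$ and $2\beta>3$, the stated bound follows. ∎

### B. Removing the extra rows

The matrix $B$ has too many rows by a polylogarithmic factor. Compressing its output with a Gaussian matrix would restore the quadratic cost, so we need a faster map with Gaussian accuracy.

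We first spread every vector almost evenly over small blocks, and then rotate the blocks independently. On the evenly spread part, a partial Hadamard matrix concentrates as well as a Gaussian matrix. On the remainder it loses a polylogarithmic factor, but we make the remainder small enough to absorb this loss.

**Lemma 3.** *There is an absolute constant $d_0\ge16$ with the following property. Let $d\ge d_0$ be a power of two and $\Lambda=16C_1\log^4d$. There are powers of two $D=O(d\log^8d)$ and $b=O(\log^{17}d)$, with $D\ge d$, $b\ge4$, and $Db\le d^2$, and a random linear isometry $F:\mathbb R^d\to(\mathbb R^b)^D$, such that with probability at least $0.98$, every unit vector $x$ has an image $z=Fx$ satisfying*

$$\sum_{g:\ \|z_g\|_2^2>2/D}\|z_g\|_2^2\le\frac1\Lambda. \tag{3}$$

*Both $F$ and $F^T$ can be applied in $O(D\log D+Db)$ operations.*

*Proof:* Let $L$ be the power of two in $[8\Lambda^2,16\Lambda^2)$, and put $D=Ld$ and $\lambda=1/(4\Lambda\sqrt L)$. Let $b$ be the least power of two that is at least $2\lambda^{-2}\log(200D)$. These parameters have the stated sizes when $d_0$ is large enough.

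Choose a uniform set $\Omega$ of $d$ rows of the $D\times D$ matrix $H$. Index coordinates by $\mathbb F_2^{\log_2D}$, and draw independent uniform elements $a_1,\dots,a_b$ of this group. Define

$$w=H_\Omega^Tx,\qquad z_g=b^{-1/2}(w_{g+a_1},\dots,w_{g+a_b}).$$

Both steps preserve norms, and the operation count is immediate.

Apply Lemma 1 with $k=m=d$. With probability at least $0.99$, $\delta_d(\sqrt L\,H_\Omega)\le\Lambda$. Every $d$-column submatrix of $H_\Omega$ then has squared norm at most $2\Lambda/L$. Thus, for every unit $x$, any $d$ coordinates of $w$ carry energy at most $2\Lambda/L$.

Let $W$ be the averaging operator $(Wq)_g=b^{-1}\sum_lq_{g+a_l}$. The characters of the group diagonalize $W$, and each eigenvalue belonging to a nontrivial character is an average of $b$ independent signs. By Hoeffding's inequality, all of these have magnitude at most $\lambda$, except with probability $2De^{-b\lambda^2/2}\le0.01$.

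Assume both events. Write $(w_i^2)_i=q'+q$, where $q'$ contains the $d$ largest entries. Then

$$\|q'\|_1\le2\Lambda/L,\qquad\|q\|_2^2\le\|q\|_\infty\|q\|_1\le1/d.$$

The mean $\bar q$ of $q$ is at most $1/D$, and the block energies are $e_g=\|z_g\|_2^2=(Wq')_g+(Wq)_g$. Whenever $e_g>2/D$,

$$e_g\le2(e_g-\bar q)\le2(Wq')_g+2|(Wq)_g-\bar q|.$$

Summing and using Cauchy–Schwarz bounds the left side of (3) by

$$2\|q'\|_1+2\sqrt D\,\lambda\|q\|_2\le\frac{4\Lambda}{L}+2\lambda\sqrt L\le\frac1\Lambda.\qquad∎$$

**Lemma 4.** *Fix $F$ satisfying (3). Let $k\le m\le d$, with $k\ge2$ even, and put $\tau=\sqrt{k/m}$. Fix an $m\times Db$ partial Hadamard matrix $\Psi$ with $\delta_k(\Psi)\le\Lambda\tau$. Let $R$ be block diagonal, with $D$ independent Haar-distributed orthogonal $b\times b$ blocks. Then for each unit vector $x$,*

$$\Pr\Big(\big|\|\Psi RFx\|_2^2-1\big|>44\tau\Big)\le8e^{-k/40}.$$

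*Proof:* Call a block of $z=Fx$ heavy if its energy exceeds $2/D$, and light otherwise. Write $Rz=h+f$, where $h$ contains the heavy blocks and $f$ the light ones. These two vectors are independent. Their norms are deterministic, with $\|h\|_2^2\le1/\Lambda$ and $\|h\|_2^2+\|f\|_2^2=1$.

The law of $h$ is unchanged by independent sign changes of its coordinates. Theorem 2 therefore gives

$$\big|\|\Psi h\|_2^2-\|h\|_2^2\big|\le4\Lambda\tau\|h\|_2^2\le4\tau \tag{4}$$

except with probability $4e^{-k/40}$. When (4) holds, $\|\Psi h\|_2\le\sqrt5$.

Each light block of $f$ has the form $\|z_g\|_2\theta_g$, where the $\theta_g$ are independent uniform unit vectors. The map $(\theta_g)\mapsto\Psi f$ has squared Lipschitz constant at most

$$\frac{Db}{m}\cdot\frac2D=\frac{2b}{m}.$$

By Theorem 3 and $b\ge4$, every 1-Lipschitz function $G:\mathbb R^m\to\mathbb R$ satisfies

$$\Pr\big(|G(\Psi f)-\mathbb EG(\Psi f)|>t\big)\le2e^{-mt^2/8}. \tag{5}$$

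Put $X=\|\Psi f\|_2$. Since $\mathbb E[ff^T]$ is diagonal and $\Psi$ has unit columns, $\mathbb EX^2=\|f\|_2^2$. Integrating (5) gives $\operatorname{Var}X\le16/m$, so $|\mathbb EX-\|f\|_2|\le4/\sqrt m\le4\tau$. Taking $t=\tau$ in (5), we obtain

$$\big|\|\Psi f\|_2^2-\|f\|_2^2\big|\le5\tau(2+5\tau)\le35\tau \tag{6}$$

except with probability $2e^{-k/8}$.

Finally, condition on an $h$ satisfying (4). The variable $\langle\Psi h,\Psi f\rangle$ has mean zero, so (5) gives

$$2|\langle\Psi h,\Psi f\rangle|\le2\sqrt5\,\tau\le5\tau \tag{7}$$

except with probability $2e^{-k/8}$. Adding (4), (6), and (7) proves the lemma. ∎

**Theorem 4.** *For all $N\ge2$, $p\ge1$, and $0<\epsilon<1$, there is a random matrix $A$ with $N$ columns and at most $m=O(\epsilon^{-2}\log2p)$ rows such that, for any fixed set of $p$ vectors, with probability at least $0.95$ all of them satisfy*

$$(1-\epsilon)\|x\|_2^2\le\|Ax\|_2^2\le(1+\epsilon)\|x\|_2^2.$$

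*Both $A$ and $A^T$ can be applied in $O(N\log N+m\log^{50}N)$ operations, using a description of at most that size.*

*Proof:* Let $k$ be the least even integer that is at least $40\log(1200p)$, and set $m=\lceil(132/\epsilon)^2k\rceil$. If $m\ge N$, use the identity. Otherwise pad with zeros so that $N$ is a power of two and $N\ge d_0$. Let $d$ be the least power of two satisfying

$$d\ge\max\{d_0,\ m,\ (12C_1\epsilon^{-1}\log^4N)^2k\}.$$

If $d<N$, first apply random signs and a $d\times N$ partial Hadamard matrix. The bound of Lemma 1 fails with probability at most $0.01$. When it holds, Theorem 2 shows that each vector has distortion at most $\epsilon/3$, except with probability $4e^{-k/40}$. If $d\ge N$, omit this step and set $d=N$. In both cases $m\le d\le N$ and $d=O(m\log^8N)$.

Next apply an independent copy of $\Psi RF$. Since $Db\le d^2$, Lemmas 1 and 3 show that the hypotheses of Lemma 4 hold with probability at least $0.97$. Each vector then has further distortion at most $44\sqrt{k/m}\le\epsilon/3$, except with probability $8e^{-k/40}$.

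The total failure probability is at most $0.04+12pe^{-k/40}\le0.05$, and $(1\pm\epsilon/3)^2$ lies in $[1-\epsilon,1+\epsilon]$. The first step costs $O(N\log N)$. The second costs $O(Db^2+Db\log(Db))=O(d\log^{42}d)$. Transposing the factors does not change these counts. ∎

### C. The measurement matrices

**Theorem 5.** *Let $1\le K\le N$ and $0<\delta\le1/2$. For each of the following properties, there is a random $M\times N$ matrix $\Phi$ having that property, with*

$$M=O\big(\delta^{-2}K\log(eN/K)\big),$$

*such that $\delta_K(\Phi)\le\delta$ with probability at least $0.9$.*

*(a) For every $J$ with $|J|\le K$, both $\Phi_J$ and $\Phi_J^T$ can be applied in $(K/\delta^2)^\beta\operatorname{polylog}N$ operations. The whole matrix is specified by $(K/\delta^2)^{3/2}\operatorname{polylog}N$ numbers.*

*(b) Both $\Phi$ and $\Phi^T$ can be applied to arbitrary vectors in $O(N\log N+\delta^{-2}K\operatorname{polylog}N)$ operations.*

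*Proof:* If $K/\delta^2\ge N$, the identity suffices. Otherwise, for (a) take $B$ from Lemma 2 with accuracy $\delta/4$, and for (b) take $B=I$. Condition on $\delta_K(B)\le\delta/4$.

We use the net argument of [24]. For every set $T$ of $K$ columns, choose a $1/4$-net of the unit sphere in the range of $B_T$, with at most $9^K$ points. Together these nets contain at most $p=\lceil(9eN/K)^K\rceil$ points. Draw $A$ from Theorem 4 with this $p$ and $\epsilon=\delta/8$, and set $\Phi=AB$. This matrix has the stated number of rows.

The norm of a symmetric quadratic form is at most twice its largest absolute value on a $1/4$-net. Hence, with probability at least $0.95$, $A$ has distortion at most $\delta/4$ on every one of these ranges. Since $(1\pm\delta/4)^2$ lies in $[1-\delta,1+\delta]$, the RIP follows, with overall probability at least $0.94$.

In case (a), $A$ acts in dimension $n^2=O(\delta^{-2}K\log^4N)$, so its cost and description size are $\delta^{-2}K\operatorname{polylog}N$. Lemma 2 supplies the remaining bounds. In case (b), the cost is that of Theorem 4. ∎

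The same two stages give an embedding for sparse inputs.

**Corollary 1.** *The embedding guarantee of Theorem 4, with $m=O(\epsilon^{-2}\log2p)$ and probability at least $0.9$, is also attained by a random matrix that can be applied to any $s$-sparse vector, given as a list of its nonzero entries, in $(s+m)m^{\beta-1}\operatorname{polylog}N$ operations.*

*Proof:* Let $k$ be the least even integer that is at least $40\log(400p)$. If $k/\epsilon^2\ge N$, use the identity. Otherwise take $B$ from Lemma 2 with order $k$ and accuracy $\epsilon/12$. By Theorem 2, $B\Sigma$ has distortion at most $\epsilon/3$ on all $p$ vectors with probability at least $0.98$. Follow it by the matrix of Theorem 4 with accuracy $\epsilon/3$. The cost follows from Lemma 2, since $n^2=O(m\log^4N)$. ∎

For comparison, the sparse transforms of [25] use $O(\epsilon m)$ operations per nonzero input entry.

## IV. Fast Interference Cancellation

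Let $P=I-\Phi_J\Phi_J^\dagger$ be the filter of [1]. As proposed there, we approximate it by Richardson iteration. After $t$ steps this gives the linear filter

$$P_t=(I-\Phi_J\Phi_J^T)^t.$$

**Theorem 6.** *Let $K=2K_S+K_I\le N$, fix $0<\delta\le1/2$, and draw $\Phi$ from whichever part of Theorem 5 has the smaller cost. With probability at least $0.9$, the following hold for every $J$ with $|J|\le K_I$ and every $0<\eta<1$, where $t=\lceil\log_2(1/\eta)\rceil$.*

*1) Every $x_I$ supported on $J$ satisfies $\|P_t\Phi x_I\|_2\le\eta\|\Phi x_I\|_2$.*

*2) Every $2K_S$-sparse $x$ supported outside $J$ satisfies*

$$(1-\delta)\|x\|_2^2\le\|P_t\Phi x\|_2^2\le(1+\delta)\|x\|_2^2.$$

*3) The filter satisfies $\|P_t\|\le1$, and $P_ty$ can be computed from $y$ and $J$ in*

$$t\cdot\min\{K^\beta,N\}\operatorname{polylog}N$$

*operations, with a constant depending on $\delta$.*

*Proof:* Assume $\delta_K(\Phi)\le\delta$. The matrix $I-\Phi_J\Phi_J^T$ has eigenvalues in $[-\delta,\delta]$ on the range of $\Phi_J$ and is the identity on its orthogonal complement. Since $\delta^t\le\eta$, this proves the first claim. It also shows that

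$$\|Pw\|_2\le\|P_tw\|_2\le\|w\|_2$$

for every $w$, which gives both upper bounds. For the lower bound in the second claim,

$$\|P\Phi x\|_2^2=\min_{\operatorname{supp}z\subseteq J}\|\Phi(x-z)\|_2^2\ge(1-\delta)\|x\|_2^2,$$

because $x-z$ is $K$-sparse and the supports of $x$ and $z$ are disjoint. Finally, each step uses one product with $\Phi_J^T$ and one with $\Phi_J$. ∎

The table compares the cost of one step, for fixed $\delta$ and $K_I$ proportional to $K$. Logarithmic factors are omitted from the costs.

| Matrix | Order of rows | Cost of one step |
|---|---|---|
| Gaussian [24] | $K\log(eN/K)$ | $K^2$ |
| Subsampled Fourier [4] | $K\log^2K\log N$ | $\min\{K^2,N\}$ |
| Fast, optimal size [7], [8] | $K\log(eN/K)$ | $N$, for $K$ up to about $\sqrt N$ |
| Theorem 5(a) | $K\log(eN/K)$ | $K^{1.626}$ |
| Theorem 5(b) | $K\log(eN/K)$ | $N$, for every $K$ |

## V. Discussion

The guarantee of [1] can be obtained, to any prescribed attenuation, with an RIP matrix of optimal size and a filter whose cost is subquadratic in the sparsity. Once $K$ exceeds a sufficiently large power of $\log N$, applying a $K$-column submatrix takes fewer operations than writing it down.

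The results are asymptotic. The logarithmic exponents are large, and we have not analyzed finite-precision arithmetic or run experiments. The two parts of Theorem 5 use different matrices, and part (a) does not give a subquadratic algorithm for finding an unknown support.

We have not reached nearly linear time in $K$ for general $N$. Even if $\omega_2=3$, our construction gives only the exponent $3/2+o(1)$. Whether some RIP matrix does better is a natural next question.

## References

[1] M. A. Davenport, P. T. Boufounos, and R. G. Baraniuk, "Compressive domain interference cancellation," in *Proc. SPARS*, 2009.

[2] J. Nelson, "Fast JL transform for sparse vectors," Problem 46, *Open Problems in Sublinear Algorithms*, 2011.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[4] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

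[5] J. Nelson, E. Price, and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," in *Proc. SODA*, 2014.

[6] N. Ailon and E. Liberty, "Fast dimension reduction using Rademacher series on dual BCH codes," *Discrete Comput. Geom.*, 2009.

[7] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," *Discrete Comput. Geom.*, 2014.

[8] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith, "Fast and memory-optimal dimension reduction using Kac's walk," *Ann. Appl. Probab.*, 2022.

[9] S. Bamberger and F. Krahmer, "Optimal fast Johnson–Lindenstrauss embeddings for large data sets," *Sampl. Theory Signal Process. Data Anal.*, 2021.

[10] T. M. Chan and R. Williams, "Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky," in *Proc. SODA*, 2016.

[11] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," *Constr. Approx.*, 2011.

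[12] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri–Rao products," preprint, 2019.

[13] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, 2011.

[14] M. Nüsken and M. Ziegler, "Fast multipoint evaluation of bivariate polynomials," in *Proc. ESA*, 2004.

[15] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proc. STOC*, 2007.

[16] Y. Cherapanamjeri, S. Silwal, D. P. Woodruff, and S. Zhou, "Optimal algorithms for linear algebra in the current matrix multiplication time," in *Proc. SODA*, 2023.

[17] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography with constant computational overhead," in *Proc. STOC*, 2008.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

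[19] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in *Proc. SODA*, 2018.

[20] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, 2011.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[22] V. Chandar, *Sparse Graph Codes for Compression, Sensing, and Secrecy*, Ph.D. thesis, MIT, 2010.

[23] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[24] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[25] D. M. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, 2014.
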